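# The Stalling Set of a Filter Line Search Method for Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chin's filter line search SQP method imposes an Armijo test on the objective whenever the search direction is a descent direction. We ask from which starting points near a solution the method converges. We assume linear independence, strict complementarity, second order sufficiency and at least one active constraint. The Hessian approximation is a smooth function of the iterate, exact along the tangent space at the solution.

Apart from borderline cases there are three possibilities, distinguished by two quadratic forms, the Armijo constant $\sigma$ and the backtracking factor $t$. In the first, all nearby starting points converge. In the second, the points from which the method stalls at an infeasible limit without taking a unit step form a fractal, whose local Hausdorff dimension we compute exactly. In the third, these points fill open sets accumulating at the solution, whatever the parameters. For strictly convex quadratic programs the first case holds if $2t(1-\sigma)>1$ and the second if $2t(1-\sigma)<1$. We also determine which switching conditions of Wächter–Biegler form give this method quadratic convergence.

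**Keywords** nonlinear programming, local convergence, line search, filter, SQP, Hausdorff dimension.

## 1 Introduction

We study a filter line search method for the problem

$$P:\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_i(x)\le 0,\quad i=1,\dots,m .$$

Filter methods were introduced by Fletcher and Leyffer [4]. In the version of Chin [2], a second order correction (SOC) of Panier–Tits type [10] makes the corrected unit step feasible near a solution, so that no filter can reject it. The remaining obstacle is an Armijo test, imposed whenever the SQP direction $d$ satisfies $\nabla f^Td<0$. We ask what this sign rule does to the set of starting points that lead to the solution.

Consider minimizing $\frac12\xi_1^2-\xi_2$ subject to $\xi_2\le0$, with the exact Hessian, $t=\frac12$ and $\sigma=\frac14$. Every SQP step points exactly at the solution $0$. Start at any nonzero point near $0$ on the parabola

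$$\xi_2=r\xi_1^2,\qquad r=\prod_{i\ge1}(1-4^{-i})=0.6885\ldots$$

The method takes the step sizes $\frac14,\frac1{16},\frac1{64},\dots$ and converges to the infeasible point $rx_0$. The calculation appears in the proof of Theorem 2.

Theorem 1 explains this behaviour for general problems, under the assumptions in the abstract. Near the hypersurface $\nabla f^Td=0$, backtracking computes the digits, in base $1/t$, of the step length still needed to reach that hypersurface. The method stalls when these digits obey a restriction forever. This gives a sharp threshold for local convergence and an exact dimension beyond it. For a strictly convex quadratic program with $t=\frac12$, the dimension is about $n-1+0.694$ when $\sigma=\frac14$, and about $n-1+0.207$ when $\sigma=10^{-4}$.

These dimensions count the runs that never take a unit step. Theorem 2 shows that, for a suitable polynomial problem and $2t(1-\sigma)<1$, one unit step sends almost all nearby points into that set. In particular, the convergence claims of [2] do not hold for the algorithm as printed there. The proof of its Theorem 1 uses $\nabla f(x_k)^Td_k\le-\varepsilon\|d_k\|$ with $\varepsilon$ independent of $k$, and this can fail.

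Fast local convergence has been established for other filter methods: by Ulbrich [14] with the Lagrangian in the filter, and by Shen, Leyffer and Fletcher [13] and Gould, Loh and Robinson [5] with nonmonotone filters. Wächter and Biegler [17] impose the Armijo test only under a switching condition with exponents $s_f$ and $s_h$, and prove fast convergence of their method when $s_f>2s_h$. It is well understood that such conditions guard against vanishing steps [7]. Theorem 3 shows that, for the method of [2] with this switching condition, the exact requirement is $s_f>s_h$.

Convergence of other Newton-type methods to non-stationary points is exhibited in [1, 8, 16]. We know of no earlier determination of the dimension of such a failure set in constrained optimization. The digit restriction that arises belongs to the theory of $\beta$-expansions [11] and expanding maps with a hole, developed by Urbański [15], Raith [12] and Nilsson [9]; see also [6]. We claim no novelty for the symbolic facts in Lemma 5, but prove them in the form needed.

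Section 2 states the algorithm and Section 3 contains the analysis. Norms are Euclidean, $\dim$ is Hausdorff dimension, and $C$ denotes positive constants. We write $\mathcal L=f+\lambda^Tc$, $h=\sum_i\max\{0,c_i\}$ and

$$\theta=2(1-\sigma)\in(1,2).$$

## 2 The Filter Line Search Algorithm

Fix $t,\eta,\gamma\in(0,1)$, $\sigma\in(0,\frac12)$, $\nu\in(2,3)$ and $h_{\max}>0$. At a point $x$, with a symmetric matrix $W$, the direction $d$ solves

$$QP(x):\quad \text{minimize}\ \ \nabla f^Td+\tfrac12d^TWd\quad\text{subject to}\quad c_i+\nabla c_i^Td\le0,\quad i=1,\dots,m.$$

The correction $\tilde d$ minimizes the same quadratic, evaluated at $d+\tilde d$, subject to

$$\nabla c_i(x)^T\tilde d+c_i(x+d)=-\|d\|^\nu\quad\text{for each } i \text{ active in } QP(x).$$

In [2] this equation is relaxed for active constraints with zero multiplier. There are none under our assumptions. Put

$$\ell(x)=-\nabla f(x)^Td,\qquad p_e(x,\alpha)=x+\alpha d+e\alpha^2\tilde d,\quad e\in\{0,1\}.$$

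Thus $p_0$ is the QP trial point and $p_1$ is the SOC trial point.

The filter holds $(h_{\max},-\infty)$ and the pairs $(h,f)$ of the infeasible iterates found so far. Dominated pairs may be deleted. A trial point $p$ with step size $\alpha$ passes the filter if, for every entry $(h_j,f_j)$,

$$h(p)\le(1-\alpha\eta)h_j\quad\text{or}\quad f(p)\le f_j-\gamma h(p).\tag{2.1}$$

The Armijo test is

$$f(x_k)-f(p)\ge\sigma\alpha\ell(x_k).\tag{2.2}$$

**Filter Line Search SQP Algorithm**

**Step 1** Solve $QP(x_k)$. Stop if $d=0$. Otherwise set $\alpha=1$.

**Step 2** Try $p_0(x_k,\alpha)$ and then $p_1(x_k,\alpha)$. Accept the first that passes the filter and, if $\ell(x_k)>0$, also satisfies (2.2).

**Step 3** If neither is accepted, set $\alpha:=t\alpha$ and return to Step 2.

**Step 4** Record the accepted values as $\alpha_k,e_k$ and the accepted point as $x_{k+1}$. Update the filter, increase $k$ and return to Step 1.

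The method of [2] also has a restoration phase. It is entered only if $QP(x_k)$ is incompatible, or after backtracking with $\ell(x_k)\le0$. By Lemmas 1 and 2, neither event occurs near the solution.

## 3 Local Convergence

**Standard Assumptions**

(**A1**) $n\ge2$, and $f,c$ are $C^3$ near a KKT point $x^*$. The active set $E$ is nonempty, the active gradients are linearly independent, and $\lambda_i^*>0$ for $i\in E$.

(**A2**) $H=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$ is positive definite on $T=\{v:\nabla c_i(x^*)^Tv=0,\ i\in E\}$.

(**A3**) The matrix used at $x$ is $W(x)$, where $W$ is symmetric and $C^2$, and $W(x^*)v=Hv$ for $v\in T$. If $QP(x)$ is nonconvex, we use its local solution near zero.

These assumptions hold throughout. We work in a sufficiently small open ball $U$ centred at $x^*$, and all runs start in $U$. A run *stalls* if it neither terminates at $x^*$ nor converges to $x^*$. The *stalling set* $J$ consists of the starting points whose runs stall and never take a unit step.

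Let $F=\nabla^2f(x^*)$ and $V=\nabla f(x^*)^\perp$. The outcome will be decided by

$$\chi=\max\{v^TFv:\ v\in V,\ \|v\|=1,\ v^THv=0\},$$

$$\mu=\sup\Big\{\frac{v^TFv}{v^THv}:\ v\in V,\ v^THv>0\Big\},\qquad u^*=\frac{\min\{1,\mu\}}{\theta}.$$

A maximum or supremum over the empty set is $-\infty$.

**Remark** If only one constraint is active then $V=T$ and $\chi=-\infty$. If the constraints are linear and $F$ is positive definite on $V$, then $\chi=-\infty$ and $u^*=1/\theta$.

We begin with the expansions on which the analysis rests. Put $\Lambda=\sum_i\lambda_i^*$ and $b(x)=-\nabla\ell(x)^Td(x)$.

**Lemma 1** *The functions $d,\tilde d,\ell$ are $C^2$ on $U$, with $d(x^*)=0$, $d'(x^*)=-I$, $\tilde d=O(\|d\|^2)$ and $\nabla\ell(x^*)=\nabla f(x^*)\ne0$. There are Lipschitz functions $\kappa_e$ on $U\times[0,1]$ such that*

$$f(p_e(x,\alpha))=f(x)-\alpha\ell(x)+\tfrac12\alpha^2\kappa_e(x,\alpha).$$

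*As $x\to x^*$, uniformly in $\alpha$,*

$$\kappa_0=d^TFd+O(\|d\|^3),\qquad \kappa_1=d^THd+2\Lambda\|d\|^\nu+O(\|d\|^3),\tag{3.1}$$

$$b=\ell+d^THd+O(\|d\|^3),\qquad 2\nabla\ell^T\tilde d=d^T(H-F)d+o(\|d\|^2).\tag{3.2}$$

**Proof** Let $A$ have columns $\nabla c_i(x)$, $i\in E$. The system

$$Wd+A\lambda=-\nabla f,\qquad A^Td=-c_E\tag{3.3}$$

is nonsingular near $x^*$ and has $C^2$ data. Its solution has positive multipliers and strictly satisfies the other linearized constraints, so it gives the QP step. The correction solves the system with the same matrix and right-hand side $(0,-c_E(x+d)-\|d\|^\nu\mathbf 1)$. Hence it is $C^2$ and $O(\|d\|^2)$.

By (A3), the range of $W(x^*)-H$ lies in that of $A(x^*)$. Differentiating (3.3) at $x^*$ therefore gives $d'(x^*)=-I$, and so $\nabla\ell(x^*)=\nabla f(x^*)$. This vector is nonzero by (A1).

Define $\kappa_e$ by the integral remainder in Taylor's formula in $\alpha$. It is $C^1$ and equals $d^TFd+2e\nabla f^T\tilde d+O(\|d\|^3)$. By (3.3),

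$$\nabla f^T\tilde d=-\lambda^TA^T\tilde d+O(\|d\|^3)=\tfrac12d^T(H-F)d+\Lambda\|d\|^\nu+O(\|d\|^3).$$

This proves (3.1). Since $\nabla\ell=\nabla f+O(\|d\|)$, it also proves the second part of (3.2).

Finally, $b=d^T\nabla^2f\,d+\nabla f^Td'd$. Differentiating $\nabla c_i^Td+c_i=0$ along $d$ gives $\nabla c_i^Td'd=-d^T\nabla^2c_i\,d-\nabla c_i^Td$. Using (3.3) and $\ell=d^TWd+\lambda^TA^Td$, we obtain

$$b=\ell+d^T\nabla^2_{xx}\mathcal L(x,\lambda)d-d^TW(I+d')d .$$

The first part of (3.2) follows. *q.e.d*

The Armijo test for $p_e$ is thus exactly

$$\alpha\,\kappa_e(x,\alpha)\le\theta\,\ell(x).\tag{3.4}$$

The next lemma keeps the iterates in $U$ and controls the filter.

**Lemma 2** *Let $x\in U$ and $0<\alpha\le1$.*

*(a) $\|p_e-x^*-(1-\alpha)(x-x^*)\|\le C\alpha\|x-x^*\|^2$. In particular, $\|p_e-x^*\|\le(1-\alpha/2)\|x-x^*\|$.*

*(b) $h(p_0)\le(1-\alpha)h(x)+C\alpha^2$ and $h(p_1)\le(1-\alpha)h(x)$.*

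*(c) At an iterate $x_k$, a trial point $p$ passes the filter if $h(p)=0$, or if both $h(p)\le(1-\alpha\eta)h(x_k)$ and $f(p)\le f(x_k)$.*

*(d) If $M$ is symmetric and $H-M$ is positive definite on $T$, then $d^TMd\le\ell+Ch$ near $x^*$.*

**Proof** Part (a) follows from Lemma 1. Inactive constraints remain negative. For $i\in E$, Taylor's formula gives $c_i(p_0)=(1-\alpha)c_i(x)+O(\alpha^2)$ and

$$c_i(p_1)=(1-\alpha)c_i(x)-\alpha^2\big(\|d\|^\nu+O(\|d\|^3)\big).$$

This proves (b).

For (c), the case $h(p)=0$ is clear. Every entry satisfies either $h(x_k)\le h_j$ or $f(x_k)\le f_j-\gamma h(x_k)$. Indeed, it is the upper bound, or the pair of $x_k$, or an entry that $x_k$ has passed. The corresponding alternative in (2.1) then holds for $p$.

For (d), the identities $\ell=d^TWd-\lambda^Tc_E$ and $c_E=-A^Td$ give

$$\ell+Ch\ge d^TWd+\bar\lambda\|A^Td\|$$

for some $\bar\lambda>0$. By Finsler's lemma, $W-M+KAA^T$ is positive definite near $x^*$ for some $K$. Also $K\|A^Td\|^2\le\bar\lambda\|A^Td\|$ when $d$ is small. *q.e.d*

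Consequently a unit step is taken whenever $\ell(x_k)\le0$. When $\ell(x_k)>0$, any SOC point satisfying (3.4) is acceptable. The line search therefore always terminates.

We now locate the limits of stalling runs. Put

$$\Sigma=\{y\in U\setminus\{x^*\}:\ell(y)=0\},\qquad \Sigma_+=\{y\in\Sigma:\ b(y)\ge0,\ \kappa_0(y,0)\ge0\}.$$

Then $\Sigma\cup\{x^*\}$ is a $C^2$ hypersurface with tangent space $V$ at $x^*$. For $y\in\Sigma$ with $b(y)>0$, let

$$q(y)=\frac{\kappa_0(y,0)}{\theta b(y)},\qquad u(y)=\frac{\min\{\kappa_0(y,0),\kappa_1(y,0)\}}{\theta b(y)}.$$

For a summable sequence of step sizes write $S_k=\sum_{i\ge k}\alpha_i$.

**Lemma 3** *(a) Every $y\in\Sigma$ is infeasible. For $(x,\alpha)$ near $(y,0)$ with $\ell(x)>0$, a trial point from the iterate $x$ is acceptable exactly when (3.4) holds, whatever the earlier iterates. Moreover, as $(x,\alpha)\to(y,0)$,*

$$\ell(p_e(x,\alpha))=\ell(x)-\alpha\,(b(y)+o(1)).\tag{3.5}$$

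*(b) A stalling run has $\sum\alpha_k<\infty$ and converges to some $y\in\Sigma_+$. If $b(y)>0$, then $S_k\le(u(y)+o(1))\alpha_k/t$.*

**Proof** Lemma 2(d), with $M$ a small positive multiple of $I$, gives $h(y)>0$. By Lemma 2(b), both trial points then reduce $h$ by the factor $1-\alpha\eta$ when $(x,\alpha)$ is near $(y,0)$. Lemma 2(c) gives the acceptance rule, and the mean value theorem gives (3.5).

By Lemma 2(a), a stalling run has summable step sizes and a limit $y\ne x^*$. For large $k$ we have $\alpha_k<1$. Hence $\ell(x_k)>0$, and both trial points at $\alpha_k/t$ were rejected. For $e=1$ this means

$$0<\theta\ell(x_k)<(\alpha_k/t)\,\kappa_e(x_k,\alpha_k/t).\tag{3.6}$$

Thus $y\in\Sigma$. By (a), (3.6) also holds for $e=0$, so $\kappa_0(y,0)\ge0$. Summing (3.5) gives $\ell(x_k)=(b(y)+o(1))S_k$, so $b(y)\ge0$. Substitution in (3.6) gives the last assertion. *q.e.d*

The next lemma relates these quantities to $\chi$ and $u^*$.

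**Lemma 4** *Let $\chi<0$ and $u>u^*$. If $U$ is small enough, every $y\in\Sigma_+$ satisfies $b(y)>0$ and $u(y)<u$. In addition, either $q(y)<1$ or $\nabla\ell(y)^T\tilde d(y)<0$.*

**Proof** It suffices to consider sequences $y\to x^*$ in $\Sigma_+$ along which $d/\|d\|$ converges, say to $v$. Then $v\in V$, and (3.1)–(3.2) give $v^THv\ge0$ and $v^TFv\ge0$. Since $\chi<0$, we have $v^THv>0$. So $b(y)>0$ eventually.

With $r=v^TFv/v^THv\le\mu$, the same expansions give

$$u(y)\to\frac{\min\{1,r\}}\theta\le u^*,\qquad q(y)\to\frac r\theta,\qquad \frac{\nabla\ell^T\tilde d}{b}\to\frac{1-r}2 .$$

As $\theta>1$, either $r/\theta<1$ or $1-r<0$. *q.e.d*

Lemma 3 suggests the following definition. For $t<u<1$, a *$u$-sequence* is an infinite summable sequence $(\alpha_k)$ with terms in $\{t,t^2,\dots\}$ such that $S_k<u\alpha_k/t$ for all $k$. Such a sequence is nonincreasing.

Let $a_j$ be the number of terms equal to $t^j$, and put $z_j=\sum_{i>j}a_it^{i-j}$. For a nonincreasing sequence, the defining condition is equivalent to $0<z_j<u$ for all $j\ge0$. Since $z_{j-1}/t=a_j+z_j$, the $a_j$ are the greedy digits of $S_0$ in base $1/t$.

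To measure the set of these sequences, define

$$w_0=u,\qquad g_j=\Big\lfloor \frac{w_{j-1}}t+1-u\Big\rfloor,\qquad w_j=\max\Big\{0,\frac{w_{j-1}}t-g_j\Big\}.$$

Then $0\le w_j<u$ for $j\ge1$. If $w_j=0$, all later $g_i$ vanish. Let $D(u)$ be the positive root of

$$\sum_{j\ge1}g_j\,t^{jD}=1.\tag{3.7}$$

**Lemma 5** *(a) $D$ is well defined and continuous on $(t,1)$, and $0<D<1$.*

*(b) Among $u$-sequences there are at most $(j+1)t^{-jD(u)}$ different digit strings $a_1\cdots a_j$.*

*(c) Let $q\in\mathbb R$ and $0<D'<D(u)$. There are $u'<u$, $\zeta>0$ and a family of $u$-sequences satisfying*

$$S_k\le u'\alpha_k/t,\qquad |S_k/\alpha_k-q|\ge\zeta\quad\text{for all }k,$$

*whose sums $S_0$ form a set of dimension at least $D'$.*

**Proof** (a) The $g_j$ are bounded and $g_1\ge1$. If $g_1=1$ then $w_1>0$, and some later $g_j$ is positive because the $w_j$ are bounded. So $\sum g_j\ge2$, and (3.7) has a unique positive root. Also $w_{j-1}/t\ge ug_j+w_j$, strictly for $j=1$. Multiplying by $t^j$ and summing gives $\sum g_jt^j<1$, so $D<1$.

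If none of the numbers $w_{j-1}/t+1-u$ is an integer, each $g_j$ is locally constant at $u$, and $D$ is continuous there. Otherwise let $N$ be the first index giving an integer. Then $w_{N-1}>0$ and $w_N=0$. A small change $\Delta$ in $u$ changes the $N$th number by $\Delta(t^{-N}-1)$.

For small $\Delta>0$ the sequence $(g_j)$ is unchanged. For small $\Delta<0$, $g_N$ drops by one, $w_N$ becomes $u+\Delta t^{-N}$, and the same computation repeats. As $\Delta\uparrow0$, the sequence $(g_j)$ therefore tends termwise to the periodic repetition of $g_1,\dots,g_{N-1},g_N-1$. Summing a geometric series shows that this sequence gives the same root of (3.7).

(b) Let $N_j(w)$ count the strings arising from sequences with $z_0<w$. If $z_0<w_{i-1}$, then either $a_1<g_i$, or $a_1=g_i$ and $z_1<w_i$. Hence

$$N_j(w_{i-1})\le g_iN_{j-1}(u)+N_{j-1}(w_i).$$

Iterating gives $N_j(u)\le1+\sum_{i=1}^jg_iN_{j-i}(u)$. The bound follows by induction from (3.7).

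(c) Choose $u'\in(t,u)$ with $D(u')>D'$, and form $g_j,w_j$ for $u'$. A *word* is a string $g_1\cdots g_{j-1}a$ with $0\le a<g_j$. No word is a prefix of another.

If the tail following such a word has value $z\le u'$, then $t(a+z)\le w_{j-1}$. Also $t(g_i+w_i)=w_{i-1}$ for $i<j$. By backward induction and passage to the limit, every infinite concatenation of words has $z_i\le u'$ for all $i$.

Choose $L$ so that $G=\sum_{j\le L}g_jt^{jD'}>1$. A *block* is a concatenation of $R$ words of length at most $L$. Give a block of length $l$ the weight $t^{lD'}\le 1$, so that the total weight is $G^R$. Discard the all-zero block. Discard also every block occurring within the first $2RL$ greedy digits of the fractional part of $q$. At most $2RL+1$ blocks are lost, so for large $R$ the remaining weight exceeds one.

Take all infinite concatenations of the remaining blocks. Distinct concatenations have distinct values, since the digits are greedy. The values therefore form a self-similar set with disjoint pieces. Its dimension is the root $s$ of $\sum t^{ls}=1$, summed over these blocks [3, Theorem 9.3], and so exceeds $D'$.

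Any $2RL$ consecutive digits of a concatenation contain a whole block. Thus the compact set of all tail values $z_i$ lies in $[0,u']$ and omits the fractional part of $q$. Each ratio $S_k/\alpha_k$ is an integer plus a tail value, so $\zeta$ exists. *q.e.d*

The next two lemmas transfer these estimates to the algorithm. The main difficulty is the discontinuous choice between QP and SOC points.

**Lemma 6** *Let $\bar y\in\Sigma$ satisfy $b(\bar y)>0$, $t<u(\bar y)<1$, and $\kappa_e(\bar y,\alpha)>0$ for both $e$ and all $\alpha\in[0,1]$. Then every neighbourhood of $\bar y$ meets $J$ in a set of dimension at least $n-1+D(u(\bar y))$.*

**Proof** Write $b,q,u$ for the values at $\bar y$. Take a family from Lemma 5(c), and multiply all its terms by a high power of $t$. Let $K$ be the resulting set of sums. For each sequence put $e_k=0$ if $S_k/\alpha_k>q$, and $e_k=1$ otherwise.

For $y$ in a small neighbourhood $\Sigma'$ of $\bar y$ in $\Sigma$, solve

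$$x_k=y-\sum_{i\ge k}\big(\alpha_id(x_i)+e_i\alpha_i^2\tilde d(x_i)\big),\qquad k\ge0 .$$

On sequences in a small closed ball about $\bar y$, with the supremum norm, the right side is a contraction with constant $O(S_0)$. So a solution exists. It satisfies $x_{k+1}=p_{e_k}(x_k,\alpha_k)$ and $\|x_k-y\|\le CS_k$. By (3.5),

$$\ell(x_k)=(b+o(1))S_k>0.\tag{3.8}$$

Here $o(1)$ is uniformly small when $\Sigma'$ and the scaling factor are small.

We check that $(x_k)$ is a run. The $\kappa_e$ are bounded away from zero near $\bar y$, so only small $\alpha$ can satisfy (3.4). For these, Lemma 3(a) applies, and the test reads

$$\alpha\,\frac{\kappa_e(\bar y,0)}{\theta b}\le(1+o(1))S_k .$$

It fails for both $e$ when $\alpha\ge\alpha_k/t$, since the left side is then at least $(u/u')S_k$. At $\alpha=\alpha_k$, the margin $\zeta$ shows that $p_0$ passes exactly when $e_k=0$. If $e_k=1$ then $q>1>u$. Hence $u=\kappa_1(\bar y,0)/(\theta b)$, and $p_1$ passes because $u\alpha_k<uS_k$. Thus $x_0\in J$.

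It remains to show that the map $x_0\mapsto(y,S_0)$, from these starting points onto $\Sigma'\times K$, is Lipschitz. Consider two such runs, the second marked by primes. While their pairs $(\alpha_i,e_i)$ agree, their distance grows by factors at most $1+C\alpha_i$. This settles the case where the pairs always agree.

Otherwise let $k$ be the first index of disagreement, so that $\|x_k-x_k'\|\le C\|x_0-x_0'\|$. If $\alpha_k'<\alpha_k$, then $S_k'\le u'S_k$, and symmetrically. If only $e_k$ differs, then $|S_k-S_k'|\ge2\zeta\alpha_k$. In either case

$$|S_k-S_k'|\ge\min\{1-u',2\zeta t\}\max\{S_k,S_k'\}.$$

By (3.8), $\max\{S_k,S_k'\}\le C\|x_k-x_k'\|$. This bounds both $|S_0-S_0'|$ and $\|y-y'\|$ by $C\|x_0-x_0'\|$.

Lipschitz maps do not increase dimension, and $\dim(\Sigma'\times K)\ge n-1+\dim K$ by the product inequality [3, Chapter 7]. Let $D'\uparrow D(u)$. *q.e.d*

**Lemma 7** *Let $\chi<0$ and $\max\{t,u^*\}<u<1$. If $U$ is small enough, then $\dim J\le n-1+D(u)$.*

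**Proof** Take $U$ as in Lemma 4. Fix $\bar y\in\Sigma_+$, a small open ball $B$ about $\bar y$, and a small $\tau>0$. A *tail* is a final part of a stalling run, renumbered from zero, that lies in $B$ and whose step sizes form a $u$-sequence with $S_0\le\tau$. By Lemmas 3 and 4, every stalling run with limit in $B$ has a tail. Along a tail,

$$e_k=0\quad\text{exactly when}\quad\alpha_k\kappa_0(x_k,\alpha_k)\le\theta\ell(x_k).\tag{3.9}$$

We claim that two tails with the same $\alpha_0,\dots,\alpha_{N-1}$ satisfy

$$\|x_0-x_0'\|\le C\|x_N-x_N'\|.\tag{3.10}$$

Put $X=\max_{k\le N}\|x_k-x_k'\|$ and $\mathcal I=\{k<N:e_k\ne e_k'\}$. Summing the steps backwards gives

$$X\le\|x_N-x_N'\|+C\tau X+C\sum_{k\in\mathcal I}\alpha_k^2.\tag{3.11}$$

*Case 1: $q(\bar y)<1$.* Summing (3.5) gives $\ell(x_k)\ge(b(\bar y)+o(1))\alpha_k$. By (3.9), all $e_k$ vanish. So $\mathcal I$ is empty and (3.10) follows.

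*Case 2: $\nabla\ell(\bar y)^T\tilde d(\bar y)<0$.* For some $\omega>0$ we have $\ell(p_0)-\ell(p_1)\ge\omega\alpha^2$ when $x\in B$ and $\alpha\le\tau$. Let $\Delta_k=\ell(x_k)-\ell(x_k')$. Since $\ell$ is $C^2$, the function $x\mapsto\ell(p_e(x,\alpha))-\ell(x)$ has Lipschitz constant $O(\alpha)$. Hence

$$|\Delta_{k+1}|\ge|\Delta_k|-C\alpha_kX\qquad(k\notin\mathcal I).$$

For $k\in\mathcal I$, we may suppose by symmetry that $e_k=0$ and $e_k'=1$. Then (3.9) gives $\Delta_k\ge-C\alpha_kX$, while $\Delta_{k+1}\ge\Delta_k+\omega\alpha_k^2-C\alpha_kX$. Therefore

$$|\Delta_{k+1}|\ge|\Delta_k|+\omega\alpha_k^2-C\alpha_kX\qquad(k\in\mathcal I).$$

Summation yields $\omega\sum_{\mathcal I}\alpha_k^2\le C\|x_N-x_N'\|+C\tau X$. Substituting in (3.11) proves (3.10) for small $\tau$.

Now cover $\Sigma\cap\overline B$ by $O(t^{-j(n-1)})$ sets of diameter $t^j$. Classify the tails by a set containing their limit and by their digits $a_1\cdots a_j$. After the $N=a_1+\dots+a_j$ steps of size at least $t^j$, a tail is within $Ct^j$ of its limit. By (3.10), the starting points in each class have diameter $O(t^j)$. Lemma 5(b) bounds the number of classes by $C(j+1)t^{-j(n-1+D(u))}$. So the starting points of tails form a set of dimension at most $n-1+D(u)$.

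Countably many balls $B$ cover $\Sigma_+$. For $\alpha\le t$, the map $p_e(\cdot,\alpha)$ is bi-Lipschitz on $U$, because its derivative is $(1-\alpha)I+O(\|x-x^*\|)$. The set $J$ is covered by preimages of starting points of tails under countably many compositions of these maps. The bound follows. *q.e.d*

We can now answer the question posed in the introduction. Let $B_\rho$ be the ball of radius $\rho$ about $x^*$.

**Theorem 1** *Let the standard assumptions hold.*

*(i) If $\chi<0$ and $u^*<t$, no run started sufficiently near $x^*$ stalls.*

*(ii) If $\chi<0$ and $u^*>t$, then*

$$\lim_{\rho\downarrow0}\ \dim(J\cap B_\rho)=n-1+D(u^*),$$

*where $D(u^*)\in(0,1)$ is given by (3.7).*

*(iii) If $\chi>0$ and the quadratic form $H$ is nondegenerate on $V$, then $J\cap B_\rho$ has nonempty interior for every $\rho>0$ and every choice of the parameters.*

*In all cases, a stalling run converges to an infeasible point.*

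**Proof** The last assertion is contained in Lemma 3.

(i) Apply Lemma 4 with $u^*<u<t$. By Lemma 3(b), a stalling run would eventually have $S_k<\alpha_k$, which is impossible.

(ii) The upper bound follows from Lemma 7 and the continuity of $D$. For the lower bound, choose $v\in V$ with $v^THv>0$ and $v^TFv>0$ such that $\min\{1,v^TFv/v^THv\}/\theta$ is close to $u^*$. There are points $\bar y=x^*-\rho v+O(\rho^2)$ in $\Sigma$. By (3.1)–(3.2), they satisfy the hypotheses of Lemma 6 for small $\rho$, with $u(\bar y)$ close to $u^*$. Use continuity again.

(iii) Choose $v\in V$ with $v^THv=0$ and $v^TFv>0$. By nondegeneracy there is $v'\in V$ with $v^THv'=\Lambda/4$. Take

$$y=x^*-\rho v-\rho^{\nu-1}v'+O(\rho^2)\in\Sigma .$$

Since $2<\nu<3$, equations (3.1)–(3.2) give, uniformly in $\alpha$,

$$b(y)\sim\tfrac12\Lambda\rho^\nu,\qquad\kappa_1(y,\alpha)\sim\tfrac52\Lambda\rho^\nu,\qquad\kappa_0(y,\alpha)\sim\rho^2v^TFv .$$

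Fix a small $\rho$ and write $b=b(y)>0$. On a small ball about $y$, both $\kappa_e$ exceed $4b$. At an iterate in this ball with $\ell(x_k)>0$, test (3.4) forces $\alpha_k<\ell(x_k)/(2b)$. By (3.5), the step lowers $\ell$ by between $\alpha_kb/2$ and $2\alpha_kb$.

Thus $\ell$ stays positive, and the step sizes taken in the ball sum to at most $2\ell(x_0)/b$. If $x_0$ is close enough to $y$, the run never leaves the ball. So $J$ contains every point sufficiently near $y$ with $\ell>0$. These points form a nonempty open set. *q.e.d*

**Remark** For a strictly convex quadratic program, $u^*=1/\theta$, so the threshold is $2t(1-\sigma)=1$. Step halving always falls in case (ii). Take $t=\frac12$.

- For $\frac14\le\sigma\le\frac13$, equation (3.7) is $2^{-D}+2^{-2D}=1$, so $D=\log_2\frac{1+\sqrt5}2$.
- For $\sigma=10^{-4}$, it is $2^{-D}+2^{-14D}=1$, so $D\approx0.207$.

An instance of case (iii), with $x^*=0$ and $W=I$, is

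$$f=\tfrac12(\xi_1^2+\xi_2^2+\xi_3^2)-\xi_2-\xi_3,\qquad c_1=\xi_2-\xi_2^2,\qquad c_2=\xi_3-\xi_3^2 .$$

Here $F=I$, $H=\operatorname{diag}(1,-1,-1)$ and $\chi=1$.

Suppose both maps $p_e(\cdot,1)$ are local diffeomorphisms outside a set of dimension at most $n-1$. Then the last paragraph of the proof of Lemma 7 extends to unit steps, and the formula in (ii) holds for the set of all stalling starting points. The next result shows that some such hypothesis is needed.

**Theorem 2** *Let $2t(1-\sigma)<1$. There is a polynomial problem in three variables, satisfying the standard assumptions with the exact Hessian and falling under Theorem 1(ii), for which the proportion of starting points in $B_\rho$ whose runs stall tends to one as $\rho\downarrow0$.*

**Proof** Choose a positive integer power $\tau$ of $t$ with $\tau\le1-\theta t$. Put $r_k=\prod_{i>k}(1-\tau^i)$, and take

$$f=\tfrac12\xi_1^2+\xi_1\xi_3^2+\tfrac12\xi_3^2-\xi_2-\xi_3,\qquad c_1=\xi_2+\tfrac{r_0}3\xi_3^4,\qquad c_2=\xi_3 .$$

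Then $x^*=0$, $\lambda^*=(1,1)$ and $F=H=\operatorname{diag}(1,0,1)$, so $\chi=-\infty$ and $u^*=1/\theta>t$. The QP multiplier of $c_1$ is identically one, so the exact Hessian is $W=\nabla^2f+\nabla^2c_1$. Solving (3.3) gives

$$x+d=(\xi_3^2,\ r_0\xi_3^4,\ 0).\tag{3.12}$$

On the plane $\xi_3=0$ we have

$$d=-x,\qquad \ell=\xi_1^2-\xi_2,\qquad\kappa_0=\xi_1^2,\qquad\tilde d=-\|d\|^\nu(0,1,1).$$

Hence $f(p_1)>f(p_0)$ near the origin. Suppose $\xi_2=r_k\xi_1^2\ne0$. By Lemma 2(c), the method takes the QP point with the largest trial step $\alpha\le\theta(1-r_k)$. Since

$$\tau^{k+1}<1-r_k<\frac{\tau^{k+1}}{1-\tau}\le\frac{\tau^{k+1}}{\theta t},$$

this step is $\tau^{k+1}$. The new ratio $\xi_2/\xi_1^2$ is $r_{k+1}$. So any run reaching (3.12) with $\xi_3\ne0$ stalls.

Fix $\varepsilon>0$ and consider small $x_0\ne0$ with $|\xi_2|,|\xi_3|,|\xi_2+\xi_3|\ge\varepsilon\|x_0\|$. Either $x_0$ is feasible or $h(x_0)\ge\varepsilon\|x_0\|/2$. As $h(x_0+d)=r_0\xi_3^4$, the unit QP step passes the filter. Also $\ell=-(\xi_2+\xi_3)+O(\|x_0\|^2)$, so either $\ell<0$ or (3.4) holds. The step is therefore accepted. The excluded proportion of the ball tends to zero with $\varepsilon$. *q.e.d*

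Finally we consider the cure. In Step 2, replace the condition $\ell(x_k)>0$ by the switching condition of Wächter and Biegler [17],

$$\ell(x_k)>0\quad\text{and}\quad\alpha\,\ell(x_k)^{s_f}>\delta\,h(x_k)^{s_h},\tag{3.13}$$

where $s_f,s_h>0$ and $\delta\ge0$. The original algorithm is the case $\delta=0$.

**Theorem 3** *Let the algorithm use (3.13).*

*(i) If $\delta>0$, then under the standard assumptions no run started sufficiently near $x^*$ stalls.*

*(ii) If also $s_f>s_h$, these runs take only unit steps and converge Q-quadratically.*

*(iii) If $\delta=0$ or $s_f\le s_h$, there is a problem in two variables, satisfying the standard assumptions with the exact Hessian, that has runs starting arbitrarily near $x^*$ with $\alpha_k=t$ for all $k$. These converge only linearly, with ratio $1-t$.*

**Proof** Lemma 2 is unaffected by the change.

(i) As in Lemma 3, a stalling run would have $\alpha_k\to0$ and a limit with $\ell=0$ and $h>0$. Then (3.13) eventually fails at $\alpha=1$. The feasible point $p_1(x_k,1)$ is acceptable, a contradiction.

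(ii) If (3.13) fails at $\alpha=1$, then $p_1(x_k,1)$ is acceptable. If it holds, then $h=o(\ell)$. Choose $1<\theta'<\theta$ and $\varepsilon>0$ so small that Lemma 2(d) applies to $M=(H+\varepsilon I)/\theta'$. Near $x^*$,

$$\kappa_1\le d^T(H+\varepsilon I)d\le\theta'(\ell+Ch)\le\theta\ell .$$

So a unit step is taken in either case. Lemma 2(a) gives the rate.

(iii) Put $r=1-1/\theta\in(0,\frac12)$ and $\mu=1+2r(1-t)/t$. Choose $\varepsilon>0$ with $\delta\varepsilon^{s_h}<1$, and take

$$f=\tfrac\mu2\xi_1^2-\xi_2,\qquad c=\varepsilon\big(\xi_2-\tfrac{\mu-1}2\xi_1^2\big),\qquad W=H=\operatorname{diag}(1,0).$$

At a point near $0$ with $c=\varepsilon r\xi_1^2>0$, direct calculation shows that the first component of $d$ is $-\xi_1$, and that

$$\theta\ell=\xi_1^2,\qquad h\le\varepsilon\ell,\qquad\kappa_0=\mu\xi_1^2,\qquad\kappa_1=\xi_1^2+2\|d\|^\nu/\varepsilon .$$

Thus (3.13) holds at $\alpha=1$, and both unit steps violate (3.4). Since $t\mu=t+2r(1-t)<1$, the QP point with $\alpha=t$ satisfies (3.4). Its constraint value is

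$$\varepsilon\Big((1-t)r-\tfrac{\mu-1}2t^2\Big)\xi_1^2=\varepsilon r(1-t)^2\xi_1^2 .$$

It therefore passes the filter and lies on the same parabola, with $\xi_1$ multiplied by $1-t$. The argument repeats at every iteration. *q.e.d*

## 4 Conclusion

Near a regular solution, the sign rule ties the convergence of this filter method to the arithmetic of backtracking. When $\chi<0$, the value $t=u^*$ separates local convergence from stalling on a fractal of known dimension. When $\chi>0$ and $H$ is nondegenerate on $V$, no choice of parameters prevents stalling on open sets. A switching condition with $\delta>0$ removes local stalling, and it guarantees quadratic convergence exactly when $s_f>s_h$.

We have not decided the borderline cases $u^*=t$, $\chi=0$, and $\chi>0$ with $H$ degenerate on $V$. The analysis does not cover quasi-Newton matrices that depend on earlier iterates, or solutions without strict complementarity. Theorem 3 uses the feasibility of the corrected step, and makes no claim about the algorithm of [17] itself.

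## References

[1] R.H. Byrd, M. Marazzi and J. Nocedal, *On the convergence of Newton iterations to non-stationary points*, Mathematical Programming, **99**, (2004), pp. 127–148.

[2] C.M. Chin, *A local convergence theory of a filter line search method for nonlinear programming*, Numerical Optimization Report, Department of Statistics, University of Oxford, (2003).

[3] K. Falconer, Fractal Geometry: Mathematical Foundations and Applications, second edition, Wiley, (2003).

[4] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Mathematical Programming, **91**, (2002), pp. 239–269.

[5] N.I.M. Gould, Y. Loh and D.P. Robinson, *A nonmonotone filter SQP method: local convergence and numerical results*, SIAM Journal on Optimization, **25**, (2015), pp. 1885–1911.

[6] C. Kalle, D. Kong, N. Langeveld and W. Li, *The β-transformation with a hole at 0*, Ergodic Theory and Dynamical Systems, **40**, (2020), pp. 2482–2514.

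[7] D. Kiessling, S. Leyffer and C. Vanaret, *A unified funnel restoration SQP algorithm*, arXiv:2409.09208, (2024).

[8] S. Leyffer, *Penalty interior-point method fails to converge*, arXiv:math/0310357, (2003).

[9] J. Nilsson, On Numbers Badly Approximable by q-adic Rationals, PhD Thesis, Lund University, (2007).

[10] E.R. Panier and A.L. Tits, *A superlinearly convergent feasible method for the solution of inequality constrained optimization problems*, SIAM Journal on Control and Optimization, **25**, (1987), pp. 934–950.

[11] W. Parry, *On the β-expansions of real numbers*, Acta Mathematica Academiae Scientiarum Hungaricae, **11**, (1960), pp. 401–416.

[12] P. Raith, *Continuity of the Hausdorff dimension for invariant subsets of interval maps*, Acta Mathematica Universitatis Comenianae, **63**, (1994), pp. 39–53.

[13] C. Shen, S. Leyffer and R. Fletcher, *A nonmonotone filter method for nonlinear optimization*, Computational Optimization and Applications, **52**, (2012), pp. 583–607.

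[14] S. Ulbrich, *On the superlinear local convergence of a filter-SQP method*, Mathematical Programming, **100**, (2004), pp. 217–245.

[15] M. Urbański, *On Hausdorff dimension of invariant sets for expanding maps of a circle*, Ergodic Theory and Dynamical Systems, **6**, (1986), pp. 295–309.

[16] A. Wächter and L.T. Biegler, *Failure of global convergence for a class of interior point methods for nonlinear programming*, Mathematical Programming, **88**, (2000), pp. 565–574.

[17] A. Wächter and L.T. Biegler, *Line search filter methods for nonlinear programming: local convergence*, SIAM Journal on Optimization, **16**, (2005), pp. 32–48.
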